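# The L¹ cost of slice selection in sparse optimal control of the Bloch equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how small the L¹ norm, or area, of a radio-frequency pulse can be if it is to refocus a slice with profile error ε in L². We use the Bloch equations without relaxation on a bounded field of view and leave the pulse duration free.

For real pulses, a constant gradient and any fixed amplitude bound, we prove that the least area is of exact order log(1/ε). Consequently, the optimal value of the sparse design problem of Mannel and Rund, minimized over the duration, is of order (α+β) log(1/(α+β)) as its penalty weights α and β tend to zero.

We also prove that removing the amplitude bound, allowing complex pulses and varying the gradient saves at most a factor of order (log log(1/ε))². The corresponding lower bound holds for every sharp edge in the profile, even if a fixed ripple is tolerated.

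**Keywords** Bloch equations · sparse optimal control · pulse design · inverse scattering · spread measures

**Mathematics Subject Classification (2020)** 49K15 · 81Q93 · 34L25 · 60C05

## 1 Introduction

This paper is concerned with the sparsity term in the pulse design problem

$$\min_u\ \frac12\big\||b_u|^2-\chi\big\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(0,T)}^2+\beta\|u\|_{L^1(0,T)}\qquad\text{s.t.}\quad |u|\le u_{\max}. \tag{P}$$

Here, $u$ is a real pulse, $b_u$ is the Cayley–Klein parameter that it produces, $\Omega=(-R,R)$ with $R>1$ is the field of view, and $\chi$ is the characteristic function of the slice $[-1,1]$. Mannel and Rund [11, Section 6.2] use (P) as a benchmark for a hybrid semismooth quasi-Newton method. They include the $L^1$ term because the duty cycle of the amplifier is limited, and they compute solutions for various $\alpha$ and $\beta$.

We ask how much of this resource a sharp slice requires. That is, we study

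$$\Lambda(\varepsilon,u_{\max}):=\inf\Big\{\|u\|_{L^1(0,T)}:\ T>0,\ u\text{ real},\ |u|\le u_{\max},\ \big\||b_u|^2-\chi\big\|_{L^2(\Omega)}\le\varepsilon\Big\}.$$

Our first result is that for every finite $u_{\max}>0$ and all small $\varepsilon$,

$$\frac1{\pi u_{\max}}\log\frac1\varepsilon\ \le\ \Lambda(\varepsilon,u_{\max})\ \le\ C(R,u_{\max})\log\frac1\varepsilon. \tag{1}$$

The lower bound follows quickly from the known energy formula. The upper bound is the main point. A pulse of error $\varepsilon$ has to resolve about $\log(1/\varepsilon)$ scales at the edge of the slice, and it has to be accurate to a power of $\varepsilon$ on most of them. We show that these two costs add rather than multiply. To this end we construct a real inversion pulse of small amplitude whose error is exponentially small in its area, and we alternate it with a weak selective pulse.

The lower bound in (1) disappears as $u_{\max}\to\infty$. This suggests that strong pulses could be much cheaper, since their echoes create exponentially many frequencies. Our second result limits this effect. An edge of fixed height and relative width $\delta$ costs at least $c\log(1/\delta)/(\log\log(1/\delta))^2$, for complex pulses of any amplitude and for any gradient waveform. We do not know whether the denominator can be removed.

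The synthesis of selective pulses is well understood through the Shinnar–Le Roux algorithm [13] and inverse scattering [6, 10]. These theories control the energy $\|u\|_2^2$, as does the related theory of quantum signal processing in [1]. Since the duration must be at least of order $\varepsilon^{-2}$, combining an energy bound with the Cauchy–Schwarz inequality cannot give an area below a power of $1/\varepsilon$.

The closest $L^1$ estimates we know are those of Dong, Lin, Ni and Wang [5] for discrete pulses. Their upper bound requires a target of Wiener norm below about $0.902$, which excludes sharp edges. Their Lemma 13 bounds the Wiener norm by the hyperbolic sine of the area, which yields a lower bound of order $\log\log(1/\varepsilon)$. The summed rotation angle is also studied in [15], as a function of the root choice for a given polynomial. For inversion, the hyperbolic secant pulse [17] is exactly solvable but complex. With one bounded real control, Robin, Augier, Boscain and Sigalotti [16] obtain algebraic accuracy on bands that exclude zero frequency, whereas the band in (P) contains it. We have not found the order of $\Lambda$ in the literature.

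The paper has the following structure. Section 2 collects properties of the Bloch equations and two cited theorems. Section 3 constructs the pulses, and Section 4 proves the lower bound for edges. In Section 5 we apply both to (P), and Section 6 concludes.

## 2 Preliminaries

Pulses are extended by zero to $\mathbb R$. Matrices carry the spectral norm, and $\sigma_3:=\operatorname{diag}(1,-1)$. We define $\check f$ by $f(x)=\int\check f(s)e^{-ixs}\,ds$.

**Definition 1** For $u\in L^1(\mathbb R;\mathbb C)$ and $x\in\mathbb R$ consider

$$\dot U=XU,\qquad X=\begin{pmatrix}0&-\bar u(t)e^{ixt}\\ u(t)e^{-ixt}&0\end{pmatrix},\qquad U(-\infty)=I. \tag{2}$$

The value at $t=+\infty$ is denoted by

$$U_u(x)=\begin{pmatrix}a_u&-\bar b_u\\ b_u&\bar a_u\end{pmatrix}\in SU(2),$$

and $(a_u,b_u)$ are the *coefficients* of $u$. The subscripts $<t$ and $>t$ refer to the restrictions of $u$ to $(-\infty,t)$ and $(t,\infty)$.

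The continuous-time model of [11] takes this form after rescaling $t$, $x$ and $u$ and a diagonal change of frame, which preserves $|b|$.

**Lemma 1** *Let $u,w\in L^1\cap L^\infty$.*

1) *There hold $\|U_u-U_w\|\le\|u-w\|_1$ and $U_u=U_{>t}U_{<t}$. With $D_\tau:=\operatorname{diag}(e^{-ix\tau/2},e^{ix\tau/2})$ we have $U_{u(\cdot-\tau)}=D_\tau^{-1}U_uD_\tau$.*

2) *The function $(a_u-1)^\vee$ is supported in $(-\infty,0]$, and $\check b_u$ in the convex hull of $\operatorname{supp}u$. If $u$ is continuous, then $\check b_{<t}(s)\to u(t)$ as $s\uparrow t$. The pulse $\bar u$ has the coefficients $(\bar a_u(-\cdot),\bar b_u(-\cdot))$. If $u$ is real, then $u(-\cdot)$ has the coefficients $(a_u,\bar b_u)$.*

3) *For $\operatorname{Im}x\ge0$ the equation*

$$\dot\psi=\mathcal B(x)\psi,\qquad \mathcal B(x):=\begin{pmatrix}0&-\bar u\\u&ix\end{pmatrix},$$

*has exactly one solution $\psi(t,x)$ with $\psi(-\infty,x)=(1,0)^T$. It satisfies $|\psi|\le1$ and $|\psi_2(t)|\le\int_{-\infty}^t|u|$. Moreover, $\psi_1(+\infty,x)$ extends $a_u$ holomorphically to the upper half-plane.*

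4) *If $u$ has compact support, then $\|\partial_xU_u\|\le\int_0^\infty|b_{>s}|\,ds+\int_{-\infty}^0|b_{<s}|\,ds$.*

5) *There holds $\int_{\mathbb R}-\log|a_u|^2\,dx\le2\pi\|u\|_2^2$.*

*Proof* Part 1) follows from unitarity and Duhamel's formula. Part 2) is read off from the iterated integrals for (2). Their phases are $e^{-ix(t_1-t_2+t_3-\dots)}$ with $t_1<t_2<\dots$, with an even number of terms for $a_u$ and an odd number for $b_u$. For 3), solve the Volterra equation with $\psi_2(t)=\int_{-\infty}^te^{ix(t-s)}u\psi_1\,ds$, and note that the norm of every solution is nonincreasing.

For 4), we use $\partial_xX=\frac{it}2[\sigma_3,X]$ and Duhamel's formula to obtain

$$\partial_xU_u=\frac i2\int_0^\infty[\sigma_3,U_{>s}]\,U_{<s}\,ds-\frac i2\int_{-\infty}^0U_{>s}\,[\sigma_3,U_{<s}]\,ds.$$

The claim follows from $\|[\sigma_3,U_u]\|=2|b_u|$.

Part 5) is the usual energy inequality, cf. [6, 7]. By 3) and Young's inequality, $|1-a_u(iy)|\le\|u\|_2^2/y$. Insert this into $\log|a_u(iy)|\le\frac1\pi\int\frac{y}{x^2+y^2}\log|a_u(x)|\,dx$, multiply by $y$, and let $y\to\infty$. ∎

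We use two published results. The first is inverse scattering without bound states [7, Part I, Chapter II]. We write $\mathcal H\ell(x):=\frac1\pi\,\mathrm{p.v.}\!\int\frac{\ell(y)}{x-y}\,dy$.

**Theorem A** *Let $b$ be a Schwartz function with $\sup|b|<1$. Set $\ell:=\log(1-|b|^2)$ and $a:=\exp\frac12(\ell+i\mathcal H\ell)$. Then exactly one Schwartz function $u$ has the coefficients $(a,b)$.*

The second is the threshold theorem for spread measures [9]. It builds on [2] and also follows from [12].

**Theorem B** *There is an absolute constant $K$ with the following property. Let $J$ be a random subset of a finite set such that $|J|\le l$, where $l\ge2$, and $\mathbb P(Y\subset J)\le q^{|Y|}$ for all sets $Y$. Suppose that $Kq\log l\le1$, and let $S$ contain each element independently with probability $Kq\log l$. Then, with probability at least $1/2$, the set $S$ contains a set that $J$ attains with positive probability.*

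## 3 Pulses of logarithmic area

In this section we fix $R>1$, $u_{\max}\in(0,\infty)$ and $\vartheta>0$. The positive constants $c$ and $C$ depend only on these data. The number $\delta>0$ is sufficiently small, and $n:=\log(1/\delta)$.

### 3.1 A real broadband inversion pulse

The first ingredient solves a nonlinear ODE that is designed so that $a_u$ satisfies a difference equation in $x$. The device is modeled on isomonodromic deformations [8], and all required identities are verified below.

**Lemma 2** *There is a real pulse $w$ supported in $[-Cn^2,Cn^2]$ such that*

$$\|w\|_\infty\le u_{\max},\qquad\|w\|_1\le Cn,\qquad\text{and}\qquad |a_w|\le\delta^2,\quad|b_w'|\le Cn\quad\text{on }[-R,R].$$

*Proof* Fix $\eta\in(0,10^{-3}]$ with $6R\eta^{1/4}\le u_{\max}$. Define $\omega>0$ by $4\omega^2=\tanh(\eta/2)$, so that $\tanh\eta\ge7\omega^2$. Let $\kappa>0$ be small in terms of $\eta$, and set $h(t):=\tanh\kappa t$ and $t_1:=-\eta/\kappa$. We consider

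$$\ddot v=-(Gh+2u^2)\,v,\qquad\dot G=2\kappa u^2,\qquad u:=\frac{v}{2\cosh\kappa t}. \tag{3}$$

Differentiation shows that $G^2-\dot v^2-(Gh+u^2)v^2$ is constant along solutions.

**Step 1: A solution that decays at $-\infty$.** Prescribe $G(t_1)=1$, $v(t_1)=2\omega$ and $\dot v(t_1)=p>0$, and solve (3) backward as long as $v,\dot v>0$. There $0<u\le\omega$. While $G\ge1/2$ we have $\omega^2v\le\ddot v\le v$, hence $v(t_1)\ge v(t)\cosh\omega(t_1-t)$ and

$$v(t)\le4\omega e^{-\omega(t_1-t)}. \tag{4}$$

This gives $G\ge1-4\kappa\omega$, so $G\ge1/2$ persists.

The functions $v$ and $\dot v$ cannot vanish simultaneously. The set of $p$ for which $v$ vanishes first is open and contains all large $p$. The set for which $\dot v$ vanishes first is open and contains all small $p$. By connectedness some $p$ belongs to neither set, and we fix it. Then (4) holds for all $t\le t_1$, and $\dot v=O(e^{\omega t})$ as $t\to-\infty$.

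Set $\mu^2:=G(-\infty)\in[1-4\kappa\omega,1]$ and $E:=G^2-\mu^4$. We obtain

$$\dot v^2+(Gh+u^2)v^2=E,\qquad\dot E=4\kappa Gu^2,\qquad E(t_1)\le8\kappa\omega. \tag{5}$$

**Step 2: Upper bounds.** Dividing (5) by $4\cosh^2\kappa t$ gives $u^4+Ghu^2\le E/4$, hence $u^2\le G|h|+\sqrt E/2$. On $[t_1,-t_1]$ we have $|h|\le\eta$. As long as $E\le144\eta^2$, it follows that $G\le2$, $u^2\le8\eta$ and $\dot E\le64\kappa\eta$. Thus $E$ increases by at most $128\eta^2$, and $E<144\eta^2$ holds on the whole interval.

For $t\ge-t_1$, (5) gives $Ghv^2\le E$. Therefore $\dot E\le E\dot h/h$, and so $E\le144\eta^2/\tanh\eta\le150\eta$. Also $u^4\le E/4$ in this range. Using (5) once more, we see that the solution is global and satisfies

$$|v|\le13,\qquad|\dot v|\le1,\qquad G\le2,\qquad|u|\le\min\{3\eta^{1/4},\,13e^{-\kappa|t|}\}. \tag{6}$$

**Step 3: $G$ increases by a fixed amount.** On $[t_1,t_1/2]$ we have $-Gh\ge4\omega^2$. By (5), $|v|\le2\omega$ implies $\dot v^2\ge E$ there. Hence a subinterval that starts at $s$ and on which $|v|<2\omega$ has length at most $4\omega/\sqrt{E(s)}$.

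After an instant in $[t_1,t_1/2]$ with $|v|\ge2\omega$, we have $|v|\ge\omega$ and $|u|\ge\omega/3$ for a time $\omega$. During this time $E$ increases by at least $\gamma\kappa$, where $\gamma:=4\omega^3/9$.

Let $s_1:=t_1$, and let $s_{j+1}$ be the first time in $[s_j+\omega,\infty)$ with $|v|\ge2\omega$. By induction, $E(s_j+\omega)\ge j\gamma\kappa$ and

$$s_{j+1}-t_1\le j\omega+8\omega\sqrt{j/(\gamma\kappa)},$$

as long as the right-hand side is below $\eta/(2\kappa)$. This is the case for $j\le c/\kappa$. Thus $E(\infty)\ge c$, and $\nu^2:=G(\infty)$ satisfies $d:=\nu^2-\mu^2\ge c$.

**Step 4: The difference equation.** Set $y:=-G-\frac{1-h}2v^2$ and $z:=G-\frac{1+h}2v^2$. Then (3) yields

$$\dot y=-2e^{-\kappa t}u\dot v,\qquad\dot z=-2e^{\kappa t}u\dot v,\qquad\ddot v=u\,(e^{\kappa t}y+e^{-\kappa t}z).$$

These identities and $v=u(e^{\kappa t}+e^{-\kappa t})$ show, entry by entry, that

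$$\mathcal A(t,\zeta):=\begin{pmatrix}\zeta^2+y&e^{-\kappa t}(\dot v-i\zeta v)\\e^{-\kappa t}(\dot v+i\zeta v)&-e^{-2\kappa t}(\zeta^2+z)\end{pmatrix}$$

satisfies

$$\dot{\mathcal A}=\mathcal B(\zeta+i\kappa)\,\mathcal A-\mathcal A\,\mathcal B(\zeta-i\kappa). \tag{7}$$

Let $\operatorname{Im}\zeta\ge\kappa$. By (7), $\mathcal A(t,\zeta)\psi(t,\zeta-i\kappa)$ solves the equation of Lemma 1, part 3), at $\zeta+i\kappa$. As $t\to-\infty$, the functions $v$, $\dot v$ and $\psi_2$ are $O(e^{\omega t})$, and $\omega>2\kappa$. So this solution tends to $(\zeta^2-\mu^2,0)^T$ and equals $(\zeta^2-\mu^2)\psi(t,\zeta+i\kappa)$. Letting $t\to+\infty$ in the first component, we obtain

$$(\zeta^2-\nu^2)\,a_u(\zeta-i\kappa)=(\zeta^2-\mu^2)\,a_u(\zeta+i\kappa).$$

Let $x\in[-\frac12,\frac12]$. We apply this identity at $\zeta=x+i(2j+1)\kappa$ for $0\le j<\lfloor1/(4\kappa)\rfloor$. At these points $\xi:=\mu^2-\zeta^2$ satisfies $\operatorname{Re}\xi>0$ and $|\xi|\le2$, hence $|\xi/(\xi+d)|^2\le(1+d^2/4)^{-1}$. Since $|a_u|\le1$ in the upper half-plane, we conclude that

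$$|a_u(x)|\le e^{-c/\kappa}\qquad\text{for }|x|\le\tfrac12. \tag{8}$$

**Step 5: The derivative.** Let $x\in[-\frac12,\frac12]$ and $\Pi:=\operatorname{diag}(0,1)$. Then $\mathcal B(x)$ is skew-Hermitian, and (7) reads

$$\dot{\mathcal A}=[\mathcal B(x),\mathcal A]-\kappa(\Pi\mathcal A+\mathcal A\Pi).$$

Let $\phi$ be a unit solution of $\dot\phi=\mathcal B(x)\phi$ with $\phi_1(+\infty)=0$, so that $|\phi_1(s)|=|b_{>s}(x)|$. Set $Q:=\phi^*\mathcal A(\cdot,x)\phi$ and $M(s):=\sup_{t\ge s}|\phi_1(t)|$. For $t\ge0$, (6) gives

$$\kappa^{-1}|\dot Q|+\big|Q-(x^2+y)|\phi_1|^2\big|\le C\big(e^{-\kappa t}|\phi_1|+e^{-2\kappa t}\big).$$

We have $Q(+\infty)=0$ and $|x^2+y|\ge1/2$. Integration yields $M(s)^2\le C(e^{-\kappa s}M(s)+e^{-2\kappa s})$, hence $M(s)\le Ce^{-\kappa s}$ for $s\ge0$.

Now apply Lemma 1, part 4), to $u_\tau:=u1_{[-\tau,\tau]}$. For $s\ge0$ the integrand is at most $2M(s)$, because $U_{>\tau}^{-1}U_{>s}$ is the matrix of the restriction of $u$ to $(s,\tau)$. On $[t_1,0]$ it is at most $1$. For $s\le t_1$ it is at most $2e^{-\omega(t_1-s)}$ by (4). Thus $|b_{u_\tau}'|\le C/\kappa$ on $[-\frac12,\frac12]$, uniformly in $\tau$.

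**Step 6: Truncation and scaling.** Choose $\kappa=c/n$ such that (8) gives $|a_u|\le\delta^2/2$. By (6), we can choose $\tau=Cn^2$ such that $\|u-u_\tau\|_1\le\delta^2/2$. The pulse $w(t):=2R\,u_\tau(2Rt)$ satisfies $U_w(x)=U_{u_\tau}(x/(2R))$ and has all claimed properties. ∎

### 3.2 A weak selective pulse with prescribed phase

Fix an even integer $m\ge4$ with $\tan\frac\pi{2m}\le u_{\max}$. Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. With $w$ from Lemma 2, set

$$\varphi(x):=\frac\pi{2m}\,\chi_0\Big(\frac{1-|x|}\delta\Big),\qquad\Phi:=\frac{b_w}{|b_w|}\ \text{ on }[-R,R],\qquad b:=\Phi\sin\varphi.$$

We extend $b$ by zero. Let $\ell$ and $a$ be as in Theorem A, and let $W$ be the matrix with the coefficients $(a,b)$. Note that $|a|=\cos\varphi$.

**Lemma 3** *Let $\tau:=\delta^{-1-\vartheta/2}$. There is a real pulse $g$ supported in $[-\tau,\tau]$ with $\|g\|_\infty\le u_{\max}$, $\|g\|_1\le Cn$ and $\|U_g-W\|\le\delta^2$ on $\mathbb R$.*

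*Proof* Let $u$ be given by Theorem A. Since $b(-x)=\overline{b(x)}$, uniqueness and Lemma 1, part 2), show that $u$ is real. Set

$$r:=b/\bar a=\Phi\,e^{i\mathcal H\ell/2}\tan\varphi,$$

so that $|r|\le1/2$.

**Step 1: A pointwise bound.** We use the Marchenko equations. The second row of $U_{>t}=WU_{<t}^{-1}$ reads

$$b_{>t}/\bar a=r\,\bar a_{<t}-b_{<t},\qquad\bar a_{>t}/\bar a-1=(a_{<t}-1)+r\,\bar b_{<t}.$$

The transform of $1/\bar a-1$ is supported in $[0,\infty)$. By Lemma 1, part 2), the transforms of the two left-hand sides therefore vanish on $(-\infty,t)$ and $(-\infty,0)$, respectively. With $f:=\bar a_{<t}-1$ this means

$$\check b_{<t}=\check r+\check r*\check f\ \text{ on }(-\infty,t),\qquad(a_{<t}-1)^\vee=-(r\,\bar b_{<t})^\vee\ \text{ on }(-\infty,0).$$

Let $N_t^2:=\int_{-\infty}^t|\check r|^2$. Plancherel's theorem gives $\|\check b_{<t}\|_2\le N_t+\frac12\|\check f\|_2$ and $\|\check f\|_2\le\frac12\|\check b_{<t}\|_2$. Hence $\|\check f\|_2\le N_t$. We evaluate the first identity at $t$ from the left. As $\check f$ is supported in $[0,\infty)$, we obtain

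$$|u(t)|\le|\check r(t)|+\int_{-\infty}^t|\check r|^2. \tag{9}$$

Since $r$ is supported in $[-1,1]$ and $|r|\le\tan\frac\pi{2m}$, this yields $\|u\|_\infty\le\tan\frac\pi{2m}\le u_{\max}$.

**Step 2: Decay of $\check r$.** For $k\ge1$ the function $\ell^{(k)}$ is bounded by $C_k\delta^{-k}$ and is supported in two intervals of length $\delta$ next to $\pm1$. Hence $|(\mathcal H\ell)^{(k)}|\le C_k\delta^{-k}$ and $|(\mathcal H\ell)'(x)|\le C/\big||x|-1\big|$. On $[-1,1]$, Lemma 2 gives $|\Phi'|\le Cn$, and Bernstein's inequality for $b_w$ gives $|\Phi^{(k)}|\le C_kn^{2k}$. Consequently,

$$|r'(x)|\le C\Big(n+\frac1{\big||x|-1\big|}\Big),\qquad|\check r(t)|\le C_k(\delta|t|)^{-k}. \tag{10}$$

Let $0<h\le1$. Treating the points within distance $2h$ of $\pm1$ separately, we find $\|r(\cdot+h)-r\|_2^2\le C(h+n^2h^2)$. Averaging over $h\in(0,1/s)$ and using Plancherel's theorem gives

$$P(s):=\int_{|t|\ge s}|\check r|^2\le C\big(s^{-1}+n^2s^{-2}\big)\qquad(s\ge1).$$

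Also $P\le C$ and $|\check r|\le C$. It follows that $\int_0^\tau P\le Cn$ and

$$\int_{-\tau}^\tau|\check r|\le Cn+C\sum_{n\le2^j\le\tau}2^{j/2}P(2^j)^{1/2}\le Cn.$$

By (9), $\int_{-\tau}^0|u|\le Cn$. By (9) and (10) with $k$ large, $\int_{-\infty}^{-\tau}|u|\le\delta^2/2$.

The pulse $u(-\cdot)$ has the coefficients $(a,\bar b)$, to which the same argument applies. Thus $g:=u1_{[-\tau,\tau]}$ has the claimed properties. ∎

### 3.3 The upper bound

We combine the two pulses in a spin-echo train [4]. The cancellation of free precession by an inversion pulse is classical, cf. also [16, Lemma 11].

**Theorem 1** *Let $R>1$, $u_{\max}\in(0,\infty)$ and $\vartheta>0$. For all sufficiently small $\delta$ there is a real pulse $u$ of duration at most $\delta^{-1-\vartheta}$ with $|u|\le u_{\max}$ and $\|u\|_1\le C\log(1/\delta)$ such that*

$$\big||b_u(x)|^2-\chi(x)\big|\le\delta\qquad\text{for all }x\in\Omega\text{ with }|x|\notin[1-\delta,1].$$

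*Proof* Both $g$ and $w$ are supported in $[-\tau,\tau]$. Let $u$ consist of $m$ copies of each, in the order $g,w,g,w,\dots$ and centered at $0,2\tau,4\tau,\dots$. Its duration is $4m\tau\le\delta^{-1-\vartheta}$, and the bounds on amplitude and area follow from Lemmas 2 and 3. With $D:=D_{2\tau}$, Lemma 1 gives

$$U_u=D^{-2m}(DU_wDU_g)^m.$$

On $\Omega$ the matrix $U_w$ is within $2\delta^2$ of $V:=\begin{pmatrix}0&-\bar\Phi\\\Phi&0\end{pmatrix}$, and $DVD=V$. Hence $U_u$ is within $3m\delta^2$ of $D^{-2m}(VW)^m$. By the choice of the phase of $b$,

$$VW=\begin{pmatrix}-\sin\varphi&-\overline{\Phi a}\\\Phi a&-\sin\varphi\end{pmatrix}=\exp\Big(\big(\tfrac\pi2+\varphi\big)Z\Big),$$

where $Z$ is antidiagonal and unitary with $Z^2=-I$. As $m$ is even, the off-diagonal entries of $(VW)^m$ have modulus $\sin m\varphi$. This equals $1$ for $|x|\le1-\delta$ and $0$ for $|x|\ge1$. The claim follows from $6m\delta^2\le\delta$. ∎

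## 4 A lower bound without amplitude constraint

In this section pulses may be complex and unbounded. We also replace the phase $xt$ in (2) by $xk(t)$ for an arbitrary measurable real function $k$. This covers every gradient waveform, with $k$ its primitive.

### 4.1 A random walk associated with a pulse

Consider matrices

$$X_i(x)=\begin{pmatrix}0&-\bar\omega_ie^{ixk_i}\\\omega_ie^{-ixk_i}&0\end{pmatrix},\qquad|\omega_i|=1,\quad k_i\in\mathbb R,\quad1\le i\le N. \tag{11}$$

Through $f\mapsto\check f$ they act on $L^2(\mathbb R\times\{1,2\})$. Let $\pi_i$ be the involution that exchanges $(s,1)$ and $(s+k_i,2)$. On each pair $\{z,\pi_iz\}$, the operator $X_i$ acts as a skew-Hermitian unitary $2\times2$ matrix.

The following chain is a discrete form of Bell's jump process [3]. The point for us is estimate (12).

**Lemma 4** *Let $0<\theta\le1$, let $\psi_0$ be a unit vector, and set $\psi_i:=e^{\theta X_i}\psi_{i-1}$. There is a Markov chain $Z_0,\dots,Z_N$ such that $Z_i$ has the density $|\psi_i|^2$ and $Z_i\in\{Z_{i-1},\pi_iZ_{i-1}\}$. The set of jumps $J:=\{i:Z_i\ne Z_{i-1}\}$ satisfies*

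$$\mathbb P(Y\subset J)\le(2\theta)^{|Y|}\qquad\text{for all }Y\subset\{1,\dots,N\}. \tag{12}$$

*Proof* Let $\rho_i:=|\psi_i|^2$ and $F_i:=(\rho_{i-1}-\rho_i)^+$. At step $i$ the chain jumps from $z$ to $\pi_iz$ with probability $r_i^+(z):=F_i(z)/\rho_{i-1}(z)$. The mass of each pair is preserved, so the marginals are as claimed. The reversed chain is Markov and jumps from $\pi_iz$ to $z$ with probability $r_i^-(\pi_iz):=F_i(z)/\rho_i(\pi_iz)$.

Suppose that $F_i(z)>0$. Write the moduli on the pair $(z,\pi_iz)$ before and after the step as $\varrho(\cos\phi,\sin\phi)$ and $\varrho(\cos\phi',\sin\phi')$, where $0\le\phi<\phi'\le\pi/2$. The real inner product of the two complex vectors is $\varrho^2\cos\theta$, and passing to moduli cannot decrease it. Hence $\phi'-\phi\le\theta$, and

$$F_i(z)=\varrho^2\sin(\phi'-\phi)\sin(\phi'+\phi)\le2\theta\varrho^2\cos\phi\sin\phi'=2\theta\sqrt{\rho_{i-1}(z)\,\rho_i(\pi_iz)}.$$

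Thus $r_i^+(Z_{i-1})\,r_i^-(Z_i)\le4\theta^2$ whenever $i\in J$. The Cauchy–Schwarz inequality gives

$$\mathbb P(Y\subset J)\le(2\theta)^{|Y|}\Big(\mathbb E\prod_{i\in Y}\frac{1_{i\in J}}{r_i^+(Z_{i-1})}\Big)^{1/2}\Big(\mathbb E\prod_{i\in Y}\frac{1_{i\in J}}{r_i^-(Z_i)}\Big)^{1/2}.$$

Both expectations are at most $1$, by successive conditioning in the forward and in the reversed chain, respectively. ∎

### 4.2 Counting scales

The next result is a variant of a lemma of Goemans, cf. [14].

**Lemma 5** *Let $(k_i)_{i\in S}$ be finitely many real numbers. Let each of $\Sigma_1,\dots,\Sigma_M$ be a sum of at most $l$ terms $\pm k_i$, and suppose that $\Sigma_1\ne0$ and $|\Sigma_{j+1}|\ge10|\Sigma_j|$. Then $M\le|S|\log_2(3l)$.*

*Proof* For $e\in\{0,1\}^M$ let $x_e:=\sum_je_j/(2\Sigma_j)$. If $j$ is the first index at which $e$ and $e'$ differ, then $\Sigma_j(x_e-x_{e'})$ is within $1/18$ of $\pm1/2$. Hence some $k_i(x_e-x_{e'})$ has distance at least $4/(9l)$ from $\mathbb Z$. Divide $(\mathbb R/\mathbb Z)^S$ into cubes of side $1/(3l)$. The $2^M$ points $(k_ix_e)_{i\in S}$ lie in different cubes, so $2^M\le(3l)^{|S|}$. ∎

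### 4.3 The cost of an edge

**Theorem 2** *For every $\Delta\in(0,1]$ there are $c_\Delta,\delta_\Delta>0$ with the following property. Let $u\in L^1(\mathbb R;\mathbb C)$, let $k$ be real and measurable, and set $p:=|b_u|^2$. Suppose that*

$$\Big|\int_{\delta y_0}^{y_0}\big(p(x_0-y)-p(x_0+y)\big)\frac{dy}y\Big|\ge\Delta\log\frac1\delta \tag{13}$$

*for some $x_0\in\mathbb R$, $y_0>0$ and $0<\delta\le\delta_\Delta$. Then*

$$\|u\|_1\ge c_\Delta\,\frac{\log(1/\delta)}{\big(\log\log(1/\delta)\big)^2}.$$

*Proof* Let $n:=\log(1/\delta)$ and $L:=\max\{\|u\|_1,2\}$. By changing the phase of $u$ and rescaling $k$, we may assume $x_0=0$ and $y_0=1$.

**Step 1: Discretization.** Reparametrize time by $\int_{-\infty}^t|u|$. Then approximate $k$ and the phase of $u$ in measure by step functions on a uniform partition. By Duhamel's formula this approximates $U_u$ uniformly on $[-1,1]$. After replacing $\Delta$ by $\Delta/2$ in (13), we may therefore assume that $U_u$ is a product of factors $e^{\theta X_i}$ of the form (11). Their angles add up to $\|u\|_1$, and $\theta$ is as small as we wish.

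Since $\sigma_3X_i\sigma_3=-X_i$, the matrix $W:=\sigma_3U_u^{-1}\sigma_3U_u$ is a product of the same kind with twice as many factors. We relabel them and write $W=e^{\theta X_N}\cdots e^{\theta X_1}$, where $N\theta\le2L$. We have $W_{11}=1-2p$, so that

$$\Big|\int_{\delta<|x|<1}W_{11}(x)\,\frac{dx}x\Big|\ge\Delta n. \tag{14}$$

**Step 2: Transport occurs on many scales.** For $\lambda>0$ let $\psi_0^\lambda$ be the normalized characteristic function of $[0,\lambda]\times\{1\}$. With $F(x):=(1-\cos x)/(\pi x^2)$, the inner products of $W\psi_0^\lambda$ with the translates of $\psi_0^\lambda$ by $\pm2\lambda$ are

$$I_\pm(\lambda)=\int W_{11}(x)\,e^{\pm2i\lambda x}\,\lambda F(\lambda x)\,dx.$$

Set $I:=(I_+-I_-)/(2i)$ and $\Psi(x):=\int_x^\infty F(s)\sin2s\,ds$. Then $|I|\le1$, and Fubini's theorem gives

$$\int_1^{1/\delta}I(\lambda)\,\frac{d\lambda}\lambda=\int W_{11}(x)\big(\Psi(|x|)-\Psi(|x|/\delta)\big)\frac{dx}x.$$

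We have $c_1:=\Psi(0)=\frac1{2\pi}\log\frac{27}{16}>0$ and $\int_0^\infty|\Psi-c_11_{(0,1)}|\,dx/x<\infty$. By (14), the right-hand side has modulus at least $c_1\Delta n-C$ with an absolute constant $C$. For small $\delta$ this is at least $2\gamma n$, where $\gamma:=c_1\Delta/3$.

Hence the set $\{\lambda:|I(\lambda)|\ge\gamma\}$ has measure at least $\gamma n$ with respect to $d\lambda/\lambda$. We can choose points $\lambda_1,\dots,\lambda_M$ in it with $\lambda_{j+1}\ge30\lambda_j$ and $M\ge\gamma n/4$.

**Step 3: One random sample detects these scales.** Fix $j$ and apply Lemma 4 to $\psi_0^{\lambda_j}$. Since $|I_+|\ge\gamma$ or $|I_-|\ge\gamma$ at $\lambda_j$, the displacement of the chain has modulus in $[\lambda_j,3\lambda_j]$ with probability at least $\gamma^2$. This displacement is the alternating sum of the $k_i$ with $i\in J$.

By (12), $\mathbb E|J|\le4L$. Let $l:=\lceil8L/\gamma^2\rceil$. By Markov's inequality, the event that the displacement has this size and $|J|\le l$ has probability at least $\gamma^2/2$. Conditionally on this event, $J$ satisfies the hypothesis of Theorem B with $q:=4\theta/\gamma^2$.

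Let $S\subset\{1,\dots,N\}$ contain each index independently with probability $Kq\log l$, which is at most $1$ for small $\theta$. The law of $S$ does not depend on $j$. For each $j$, with probability at least $1/2$, some signed sum of at most $l$ numbers $k_i$ with $i\in S$ has modulus in $[\lambda_j,3\lambda_j]$.

By Lemma 5, the number of indices $j$ for which this happens is at most $|S|\log_2(3l)$. Taking expectations, we obtain

$$\frac{\gamma n}8\le\frac M2\le\frac{8KL}{\gamma^2}\,\log l\,\log_2(3l).$$

Thus $n\le C_\Delta L(\log L)^2$, which implies $L\ge c_\Delta n/(\log n)^2$. For small $\delta$ this exceeds $2$, so $L=\|u\|_1$. ∎

**Remark 1** Suppose that $p\ge1-\varrho$ on $[x_0-y_0,x_0-\delta y_0]$ and $p\le\varrho$ on $[x_0+\delta y_0,x_0+y_0]$, where $\varrho<1/2$. Then (13) holds with $\Delta=1-2\varrho$. So Theorem 2 applies to the usual filter specification with fixed ripple, for which Lemma 1, part 5), gives no growth in $1/\delta$.

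## 5 Application to sparse control of the Bloch equation

We now answer the question from the introduction.

**Theorem 3** *Let $R>1$.*

1) *For every $u_{\max}\in(0,\infty)$, the estimates (1) hold for all sufficiently small $\varepsilon$.*

2) *There is $c=c(R)>0$ such that for all sufficiently small $\varepsilon$, every pulse with $\||b_u|^2-\chi\|_{L^2(\Omega)}\le\varepsilon$ satisfies*

$$\|u\|_1\ge c\,\frac{\log(1/\varepsilon)}{(\log\log(1/\varepsilon))^2}.$$

*This includes complex pulses of any amplitude and arbitrary gradient waveforms.*

*Proof* **Proof of 1):** Apply Theorem 1 with $\delta=\varepsilon^2/4$. The squared error is at most $2\delta+2R\delta^2\le\varepsilon^2$, which gives the upper bound.

Conversely, an error of at most $\varepsilon$ implies $\int_{-1}^1|a_u|^4\le\varepsilon^2$. Jensen's inequality and Lemma 1, part 5), yield

$$2\log\frac1\varepsilon\le\int_{-1}^1-\log|a_u|^2\,dx\le2\pi\|u\|_2^2\le2\pi u_{\max}\|u\|_1. \tag{15}$$

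**Proof of 2):** Take $x_0=1$, $y_0=\min\{1,R-1\}$ and $\delta=\varepsilon^2$. By the Cauchy–Schwarz inequality, the integral in (13) is at least $\log(1/\delta)-\sqrt{2/y_0}$. Hence Theorem 2 applies with $\Delta=1/2$. ∎

**Corollary 1** *Fix $R>1$ and $u_{\max}\in(0,\infty)$. For $\alpha,\beta\ge0$ let $J^*(\alpha,\beta)$ be the infimum of the objective of (P) over all $T>0$ and all admissible $u$. If $s:=\alpha+\beta>0$ is sufficiently small, then*

$$c\,s\log\frac1s\le J^*(\alpha,\beta)\le C\,s\log\frac1s,$$

*where $c,C>0$ depend only on $R$ and $u_{\max}$.*

*Proof* The upper bound follows from (1) with $\varepsilon^2=s$ and from $\|u\|_2^2\le u_{\max}\|u\|_1$. For the lower bound, a pulse with error above $s^{1/4}$ has a tracking term above $\sqrt s/2$. For every other pulse, (15) bounds both $\|u\|_2^2$ and $\|u\|_1$ from below by $c\log(1/s)$. ∎

**Remark 2** For every $\vartheta>0$ the upper bound in (1) is attained with a duration of at most $\varepsilon^{-2-\vartheta}$, and the exponent $2$ is optimal. Indeed, $|b_u|^2$ has Lipschitz constant at most $T$ by Bernstein's inequality, so its squared error is at least $c\min\{1,1/T\}$.

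## 6 Conclusions

We have shown that, for fixed field of view and amplitude bound and with free duration, the least area of a refocusing pulse with profile error $\varepsilon$ is of order $\log(1/\varepsilon)$. Without an amplitude bound it is $(\log(1/\varepsilon))^{1+o(1)}$, even for complex pulses and variable gradients.

A gap of order $(\log\log(1/\varepsilon))^2$ remains in the latter setting, and an analogous gap remains for fixed ripple. It comes from one logarithm in Theorem B and one in Lemma 5. The results are asymptotic and neglect relaxation, and we have not optimized the constants.
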